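# A SHORT PROOF THAT HYPERBOLIC DECAY TIME SERIES HAVE INFINITE GENERALIZED VARIANCE

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of McLeod (1998) states that the generalized variance of a hyperbolic decay time series with unit innovation variance tends to infinity with the sample size. A short proof is given, based on the Wold decomposition and Bessel's inequality, which covers strong persistence and antipersistence at once. A bounded generalized variance would make the sums of two long adjacent blocks asymptotically uncorrelated, whereas under hyperbolic decay their correlation has a nonzero limit. A separate section gives the best possible lower bound for the order of growth. It also shows that the vanishing of the spectral density, which is implicit in the original treatment of antipersistence, cannot be dropped.

## 1. INTRODUCTION

Let $Z_t$, $t=0,\pm1,\ldots$, be a real, purely nondeterministic, covariance stationary series of mean zero. Write $\gamma(k)=\int_{-\pi}^{\pi}e^{ik\lambda}f(\lambda)\,d\lambda$ for its autocovariances, and scale the series so that its innovations $A_t$ have variance one. By the Wold decomposition, the $A_t$ form an orthonormal basis for the closed linear span of the series.

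Let $e_k$ be the error of the best linear predictor of $Z_{k+1}$ from $Z_1,\ldots,Z_k$, with $e_0=Z_1$, and let $\sigma_k^2=\operatorname{var}(e_k)$. The variables $e_0,\ldots,e_{n-1}$ are the Gram–Schmidt orthogonalization of $Z_1,\ldots,Z_n$, so the standardized generalized variance is

$$g(n)=\det\big(\gamma(i-j)\big)_{i,j=1}^n=\prod_{k=0}^{n-1}\sigma_k^2. \tag{1}$$

No linear predictor based on the past has error variance below one. Hence $\sigma_k^2\ge1$ and $g(n)$ is nondecreasing.

McLeod (1998, Theorems 7 and 9) asserted that $g(n)\to\infty$ for hyperbolic decay series. His argument uses eigenvalue bounds in the strongly persistent case. It reaches the antipersistent case through duality and approximation by AR and MA models.

The standard route to such results is the strong Szegő theorem (Ibragimov, 1968; Golinskii and Ibragimov, 1971; see Simon, 2005, and Bingham, 2012). This expresses $\lim g(n)$ through the Fourier coefficients of $\log f$, which must then be estimated. For Gaussian series the question is whether past and future have infinite mutual information, and in that form it is studied by Li (2006), Ding and Xiang (2016) and Feutrill and Roughan (2021). For fractional ARMA models the result also follows from the partial autocorrelation asymptotics of Inoue (2002) and Inoue and Kasahara (2004).

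The proof in Sections 2 and 3 uses none of these results. Its idea comes from the classical theory of mixing. Finite information makes the squared canonical correlations of past and future summable (Ibragimov and Rozanov, 1978, Ch. IV). Asymptotically uncorrelated blocks force the variance of a sum to be nearly linear in its length (Ibragimov, 1975). The contribution here is to pass directly from eq. (1) to the block correlation by one dominated series, with no operator theory and no analysis of $\log f$.

Section 4 contains complements which are not needed for the proof.

## 2. HYPERBOLIC DECAY AND PARTIAL SUMS

Fix $\alpha\in(0,2)$, $\alpha\ne1$. McLeod describes hyperbolic decay both by

$$\gamma(k)\sim c_\gamma k^{-\alpha}\quad(k\to\infty),\qquad (1-\alpha)c_\gamma>0, \tag{2}$$

and by

$$f(\lambda)\sim c_f\lambda^{\alpha-1}\quad(\lambda\downarrow0),\qquad c_f>0. \tag{3}$$

The series is strongly persistent if $\alpha<1$ and antipersistent if $\alpha>1$. In the antipersistent case, (2) is understood to be accompanied by

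$$2\pi f(0)=\sum_{k=-\infty}^{\infty}\gamma(k)=0. \tag{4}$$

McLeod does not display (4), but he takes (3) to hold for every such series (his Theorem 3) and relies on it in the duality argument. Theorem 3 below shows that his conclusion is false if (4) is simply omitted.

We call $Z_t$ a *hyperbolic decay series* if it satisfies **either** (2), together with (4) when $\alpha>1$, **or** (3). No equivalence between the two descriptions is assumed.

Put $S_n=Z_1+\cdots+Z_n$ and $v_n=\operatorname{var}(S_n)$. The following calculation is standard; see Deligiannidis and Utev (2013) for a general version.

**Lemma 1.** *For a hyperbolic decay series, $v_n\sim Kn^{2-\alpha}$ for some $K>0$.*

**Proof.** Suppose (2) holds. We have $v_{n+1}-v_n=\sum_{|k|\le n}\gamma(k)$, and when $\alpha>1$ this equals $-2\sum_{k>n}\gamma(k)$ by (4). For either range of $\alpha$, therefore,

$$v_{n+1}-v_n\sim \frac{2c_\gamma}{1-\alpha}\,n^{1-\alpha},$$

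and summation gives the result.

Suppose instead that (3) holds. Choose $\delta\in(0,\pi)$ so that $f(\lambda)\le2c_f\lambda^{\alpha-1}$ on $(0,\delta)$. In

$$v_n=2\int_0^\pi\frac{\sin^2(n\lambda/2)}{\sin^2(\lambda/2)}f(\lambda)\,d\lambda$$

the range $\lambda>\delta$ contributes $O(1)$. On the remaining range put $x=n\lambda$. Since $\sin(\lambda/2)\ge\lambda/\pi$, dominated convergence gives

$$n^{\alpha-2}v_n\to8c_f\int_0^\infty x^{\alpha-3}\sin^2(x/2)\,dx\in(0,\infty).\qquad\diamondsuit$$

## 3. GENERALIZED VARIANCE

**Theorem 1.** *For every hyperbolic decay series, strongly persistent or antipersistent, $g(n)\to\infty$.*

**Proof.** Let $U_n=Z_{1-n}+\cdots+Z_0$ be the sum of the block just before that of $S_n$. Since $v_{2n}=2v_n+2\operatorname{cov}(U_n,S_n)$, Lemma 1 gives

$$\operatorname{corr}(U_n,S_n)=\frac{v_{2n}}{2v_n}-1\to2^{1-\alpha}-1\ne0. \tag{5}$$

Put $r_{n,k}=\operatorname{corr}(U_n,e_k)$. The $e_k$ are orthogonal and $S_n$ lies in their span, so by Bessel's inequality

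$$\operatorname{corr}(U_n,S_n)^2\le\sum_{k=0}^\infty r_{n,k}^2. \tag{6}$$

The terms of this series have two properties.

(a) *For all $n$ and $k$, $r_{n,k}^2\le\log\sigma_k^2$.* Regress $e_k$ on $U_n$. The residual has variance $\sigma_k^2(1-r_{n,k}^2)$. It is also the error of a linear predictor of $Z_{k+1}$ from earlier values, so this variance is at least one. Thus $r_{n,k}^2\le1-\sigma_k^{-2}\le\log\sigma_k^2$.

(b) *For fixed $k$, $r_{n,k}\to0$ as $n\to\infty$.* Since $A_t$ is uncorrelated with $Z_s$ for $s<t$, the covariance of $U_n$ with a fixed $A_t$ is eventually constant in $n$. But $\operatorname{var}(U_n)=v_n\to\infty$, so $\operatorname{corr}(U_n,A_t)\to0$. The claim follows because $e_k$ is a mean-square limit of finite linear combinations of the $A_t$.

If $g(n)$ were bounded, then $\sum\log\sigma_k^2<\infty$ by (1). By (a), (b) and dominated convergence, the right side of (6) would tend to zero, contradicting (5). So the nondecreasing sequence $g(n)$ tends to infinity. $\diamondsuit$

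## 4. RATE OF GROWTH AND COUNTEREXAMPLES

With more machinery a rate can be obtained. The method of the next proof, which is to bound the fitted autoregression by its partial autocorrelations, is due to Golinskii and Ibragimov (1971). Simon (2003) extended it to the case of logarithmic divergence.

**Theorem 2.** *Let $d=(1-\alpha)/2$. For a hyperbolic decay series, $g(n)\ge c\,n^{d^2}$ for some $c>0$. The same bound holds if (2) is satisfied with $\alpha>1$ and $f(\omega)=0$ at any frequency $\omega$.*

**Proof.** Let $a_k$ be the partial autocorrelations and $\phi_k$ the prediction error polynomials, with $\phi_0=1$. The Durbin–Levinson recursion is

$$\phi_k(z)=\phi_{k-1}(z)-a_kz^k\phi_{k-1}(1/z),\qquad\sigma_k^2=\sigma_{k-1}^2(1-a_k^2).$$

Put $s_n=\sum_{k=1}^n|a_k|$. For $|z|=1$ it follows that

$$\frac{\sigma_n^2}{\gamma(0)}e^{-s_n}\le\prod_{k=1}^n(1-|a_k|)\le|\phi_n(z)|\le\prod_{k=1}^n(1+|a_k|)\le e^{s_n}.$$

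Hence $w_n(\lambda)=\sigma_n^2/|\phi_n(e^{i\lambda})|^2$ lies between $e^{-2s_n}$ and $\gamma(0)^2e^{2s_n}$.

The autoregression with spectral density $w_n/(2\pi)$ has autocovariances $\gamma(k)$ for $|k|\le n$ (Simon, 2005, Theorem 3.4 and eq. 3.25). So

$$F_n(\omega)=\sum_{|k|<n}(1-|k|/n)\gamma(k)e^{-ik\omega}$$

is an average of $w_n$ against the Fejér kernel, and it obeys the same two bounds.

For a hyperbolic decay series, $F_n(0)=v_n/n\sim Kn^{2d}$ by Lemma 1. In the second case of the theorem, $d<0$, and since $f(\omega)=0$,

$$F_n(\omega)\le\sum_k\min(|k|/n,1)\,|\gamma(k)|=O(n^{2d}).$$

In both cases, then, $s_n\ge|d|\log n-O(1)$. Finally $\log\sigma_j^2\ge\log(\sigma_j^2/\sigma_n^2)\ge\sum_{k=j+1}^na_k^2$ for $j<n$, so

$$\log g(n)\ge\sum_{k=1}^nka_k^2\ge\sum_{k=1}^n\Big(2|d|\,|a_k|-\frac{d^2}{k}\Big)\ge d^2\log n-O(1).\qquad\diamondsuit$$

The order cannot be improved. For fractionally differenced white noise, $a_k=d/(k-d)$ (Hosking, 1981). Therefore $\log\sigma_k^2=d^2/k+O(k^{-2})$ and $\log g(n)=d^2\log n+O(1)$.

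The counterexamples use the strong Szegő theorem in the following form (Simon, 2005, Theorem 1.1). If $L=\log(2\pi f)$ and $f$ are integrable, and $L_k$ are the Fourier coefficients of $L$, then

$$\lim_{n\to\infty}g(n)=\exp\Big(\sum_{k=1}^\infty k|L_k|^2\Big). \tag{7}$$

**Theorem 3.** *Suppose that (2) holds with $\alpha>1$, so that $f$ is continuous. Then $g(n)\to\infty$ if and only if $f$ has a zero.*

**Proof.** Sufficiency is in Theorem 2. For necessity, which is also a case of Li (2006, Theorem 1), suppose that $m=\min f>0$. By Parseval's identity, a periodic function $h$ with Fourier coefficients $h_k$ satisfies

$$\int_{-\pi}^{\pi}\int_{-\pi}^{\pi}\frac{|h(\lambda+u)-h(\lambda)|^2}{\sin^2(u/2)}\,d\lambda\,du=16\pi^2\sum_k|k|\,|h_k|^2.$$

This is finite for $h=f$, because $\sum k^{1-2\alpha}<\infty$. Since $|L(\lambda+u)-L(\lambda)|\le|f(\lambda+u)-f(\lambda)|/m$, it is finite for $h=L$. By (7), $g(n)$ is bounded. $\diamondsuit$

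For example, adding uncorrelated white noise to an antipersistent series satisfying (2) preserves (2) but makes $g(n)$ bounded. Theorems 1 and 3 together settle every series that satisfies (2), with or without (4).

McLeod's Theorem 8 makes the further claim that $g(n)\to\infty$ whenever $f(\lambda)\to\infty$ at the origin. This claim is false.

**Theorem 4.** *There is a purely nondeterministic series for which $f(\lambda)\to\infty$ as $\lambda\to0$ and $g(n)$ is bounded.*

**Proof.** Let $2\pi f=e^L$, where

$$L(\lambda)=\sum_{k=2}^\infty\frac{\cos k\lambda}{k\log k}.$$

The series converges in $L^2$, and uniformly away from the origin. For small $\lambda>0$ put $N=\lfloor1/\lambda\rfloor$. Since $1-\cos k\lambda\le k^2\lambda^2/2$, the terms with $k\le N$ sum to $\log\log N+O(1)$. By partial summation the remaining terms sum to $O(1/(\lambda N\log N))=O(1)$.

Thus $f$ is of exact order $\log(1/|\lambda|)$ at the origin, so it is integrable and tends to infinity there. Since $L$ is integrable with mean zero, $f$ is the spectral density of a purely nondeterministic series with unit innovation variance. Finally $\sum k|L_k|^2=\frac14\sum_{k\ge2}1/(k\log^2k)<\infty$, and (7) applies. $\diamondsuit$

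## 5. CONCLUDING REMARKS

Since $\sigma_k^2-1\ge\log\sigma_k^2$, Theorem 1 gives $\sum(\sigma_k^2-1)=\infty$. This is the slow convergence of the finite predictor to which McLeod drew attention.

The proof of Theorem 1 uses only that $v_n\to\infty$ and that $v_{2n}/v_n$ does not tend to 2. It therefore applies whenever $v_n$ is regularly varying with positive index other than one. It also gives a valid substitute for McLeod's Theorem 8: it is enough that $f(\lambda)\ge c\lambda^{-\epsilon}$ near the origin for some $c,\epsilon>0$. In that case the range $\lambda<1/n$ of the integral in Lemma 1 gives $v_n\ge c'n^{1+\epsilon}$, whereas $v_{2n}/v_n\to2$ would imply $\log v_{2^j}\sim j\log2$.
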